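\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\fm}{\widehat{f}^{\mu}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{From the Greene--Wu Convolution to Exact Convexity over Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Greene--Wu (GW) convolution smooths a function on a Riemannian manifold by
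\[
\fm(p)=\int_{T_p\M} f(\Exp_p(\mu v))\,d\kappa(v),
\]
where $\kappa$ is a radial kernel. If $f$ is convex, $\fm$ is known to be nearly convex. We ask when it is exactly convex, for all $f$ at once and at positive width $\mu$. We find a curvature invariant $\Gamma$ such that convexity is preserved at small widths if $\Gamma>0$, and is not preserved if $\Gamma<0$ somewhere. On every positively curved manifold, $\fm$ is exactly convex once the metric takes one Euler step of the Ricci flow. In the borderline case $\Gamma=0$, we prove preservation on the irreducible symmetric spaces of compact type and higher rank. As an application, we classify the manifolds of dimension at most three on which convexity is preserved, apart from a single Berger metric.
\end{abstract}

\section{Introduction}

In Euclidean space, averaging a convex function over random perturbations of its input gives a convex function. Much of zeroth-order convex optimization rests on this fact \cite{FKM}. Over a Riemannian manifold $\M$, the corresponding average is the convolution of Greene and Wu \cite{GW73,GW76,GW79},
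\begin{align}
\fm(p):=\int_{T_p\M} f(\Exp_p(\mu v))\,d\kappa(v). \tag{GW}
\end{align}
Greene and Wu proved that convexity is recovered in the limit $\mu\to0$. Wang, Huang and Li \cite{WHL} asked how the curvature of $\M$ acts on the Hessian of $\fm$ at positive width. They suggested that it can make a function more convex, and they asserted that convexity is preserved on every complete manifold. That assertion is incorrect (Remark \ref{rem:WHL}), which leaves a basic question: \textit{on which manifolds does the GW convolution preserve convexity, and by how much does it improve it?} \textbf{(Q1)}

Our answer is an invariant $\Gamma:\M\to[-\infty,\infty)$, equal to the least sectional curvature corrected by a term that depends on $\nabla\Ric$. If $\Gamma>c\ge0$, we show that
\begin{align}
\lambda_{\min}\big(\Hess\fm(p)\big)\ \ge\ c\,\mu\,\partial_\mu\fm(p), \label{eq:main}
\end{align}
where
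\begin{enumerate}
\item $f$ is any smooth function that is convex near the closed ball $B(p,\mu)$, so that $\partial_\mu\fm(p)\ge0$;
\item $\kappa$ is any radial kernel, including the uniform measure on a sphere;
\item $\mu$ is below a threshold that depends on neither $f$ nor $\kappa$.
\end{enumerate}
Conversely, (\ref{eq:main}) fails for every kernel when $c>\Gamma(p)$. In particular, convexity is preserved on all Einstein manifolds of positive sectional curvature, and on no nonflat Hadamard manifold.

The condition $\Gamma\ge0$ forces $(\nabla_u\Ric)(u,u)=0$ for all $u$, so it fails for most metrics. This raises a second question: \textit{what is preserved instead?} \textbf{(Q2)} We show that on every positively curved manifold, $\fm$ is convex for the metric $g-2t\,\Ric$, where $2t$ is the variance of one coordinate of the perturbation.

Grassmannians and other compact symmetric spaces of higher rank have $\Gamma=0$, and the leading term decides nothing there. A fourth order argument shows that convexity is preserved on all the irreducible ones. In dimension three, the criterion picks out the Berger spheres whose Hopf fibers are scaled by less than $4/\sqrt{13}$.

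The difficulty in all these results is uniformity in $f$. The function $\fm$ solves no parabolic equation, so no maximum principle is available. A Taylor expansion of $f$ does not help, since $f$ may have an arbitrarily sharp corner inside the ball, or may vanish on all but a thin cap of it. We instead subtract a square from the second variation, integrate by parts on the sphere, and bound every error by an integral of $\Hess f$.

\subsection*{Related Works}

Greene and Wu used their limiting estimate to smooth strictly convex functions \cite{GW76,GW79}. At positive width, Sahinoglu and Shahrampour \cite[Lemma V.1]{SS} obtain a convexity inequality with an additive error $O(\mu)$ for Lipschitz $f$. When the convolution is an average of isometries, as on a compact group with a bi-invariant metric, preservation is immediate. We know of no other correct exact result for (GW).

More is known for the heat equation. The tensor maximum principle shows that it preserves convexity under nonnegative sectional curvature and parallel Ricci tensor, which are the hypotheses of Hamilton's matrix Harnack estimate \cite{Ham}. Ni \cite{Ni} proved preservation for the heat equation coupled to a nonnegatively curved Ricci flow, and that result suggested Theorem \ref{thm:ricci}. Obstructions for the Dirichlet heat flow are given in \cite{ITT}. Our necessity argument follows the pattern of Janson and Tysk \cite{JT}, who test Euclidean parabolic operators on convex functions with a degenerate direction. The condition $(\nabla_u\Ric)(u,u)=0$ defines Gray's class $\mathcal A$ \cite{Gray}.

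\section{Preliminaries and Conventions}

\subsection*{Preliminaries for Riemannian Geometry}

Throughout, $(\M,g)$ is smooth, complete and connected, of dimension $n\ge2$. We set $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ and $R_uy=R(y,u)u$. Thus $\sec(u,y)=\ip{R_uy}{y}$ for orthonormal $u,y$. Define the vector $D(u)$ by
\[
\ip{D(u)}{\xi}=2(\nabla_u\Ric)(u,\xi)-(\nabla_\xi\Ric)(u,u).
\]
For smooth $f$, with $\xi=\grad f$ and $h=\Hess f$, we use the standard identities
\begin{gather}
(\nabla_ah)b-(\nabla_bh)a=R(a,b)\xi,\qquad \dv h-\grad\Delta f=\Ric\,\xi, \label{eq:codazzi}\\
\Hess(\Delta f)(u,u)=(\Delta h)(u,u)+2\tr(R_uh)-2\ip{\Ric\,u}{hu}-\ip{D(u)}{\xi}. \label{eq:commute}
\end{gather}
For the last one, see \cite[Eq.~(1.7)]{Ni}.

Fix $p$. For small $v\in T_p\M$, identify $T_{\Exp_p(v)}\M$ with $T_p\M$ by radial parallel transport. Let $F(v)$ and $H(v)$ be the gradient and Hessian of $f$ at $\Exp_p(v)$ in this frame. Let $\sigma(v)$ be the differential of $\Exp_p$ at $v$, and let $\omega$ be the connection form. Then
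\[
\sigma=I+O(|v|^2),\qquad \sigma v=\sigma^*v=v,\qquad \omega(w)=\tfrac12R(v,w)+O(|v|^2|w|).
\]
The covariant derivative of a vector field $U$ in the direction $\sigma w$ is $\nabla_{\sigma w}U=\partial_wU+\omega(w)U$. Hence
\begin{align}
\partial_wF=H\sigma w-\omega(w)F,\qquad
\partial_w\ip{F}{U}=\ip{H\sigma w}{U}+\ip{F}{\nabla_{\sigma w}U}. \label{eq:leibniz}
\end{align}

\subsection*{Notations and Conventions}

\begin{itemize}
\item A function is convex on an open set if it is convex along all geodesics in that set. We write $B(p,r)$ for the closed ball, and $e_1,\dots,e_n$ for an orthonormal basis of $T_p\M$.
\item $\E_S$ and $\E_B$ are the Euclidean averages over the sphere and the ball of radius $r$ in $T_p\M$. Divergences of vector fields on $T_p\M$ are Euclidean.
\item A field $w$ on $T_p\M$ is \emph{tangential} if $\ip{w(v)}{v}=0$. For tangential $w$, any function $\varphi$ and any field $X$,
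\begin{align}
\E_S[\partial_w\varphi]=-\E_S[\varphi\dv w],\qquad
\E_S\ip{X}{v}=\frac{r^2}{n}\,\E_B[\dv X]. \label{eq:stokes}
\end{align}
\item Constants $C$ and $O(\cdot)$ are uniform for $p$ in a compact set and for unit $u\in T_p\M$. They do not depend on $f$, except in (\ref{eq:taylor}).
\end{itemize}

\section{The Greene--Wu Convolution}

\begin{definition}
A \emph{kernel} is a rotation-invariant probability measure $\kappa\ne\delta_0$ on the closed unit ball of $\R^n$. The \emph{time} of the convolution of width $\mu$ is $t=\frac{\mu^2}{2n}\int|v|^2d\kappa$.
\end{definition}

As in \cite{WHL}, we separate radius from direction. Let $M_rf(p)=\E_S f(\Exp_p(v))$. Then $\fm=\E_\kappa[M_rf]$, where $\E_\kappa$ averages over the radius $r=\mu|v|$ with $v\sim\kappa$. If $f$ is convex, $M_rf(p)$ extends to an even convex function of $r$, so $\partial_rM_rf(p)$ is nonnegative and nondecreasing. For a fixed smooth $f$, we have locally in $C^2$
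\begin{align}
\fm=f+t\Delta f+O(\mu^4),\qquad \mu\,\partial_\mu\fm=2t\Delta f+O(\mu^4). \label{eq:taylor}
\end{align}

\begin{definition}
The GW convolution \emph{preserves convexity} on $\M$ if each compact $K\subseteq\M$ admits $\mu_0>0$ with the following property. For every kernel, every $\mu\le\mu_0$, every $p\in K$ and every smooth $f$ convex near $B(p,\mu)$, we have $\Hess\fm(p)\ge0$.
\end{definition}

\begin{remark}
This covers nonsmooth functions too. If $f$ is convex near a small ball $B(p,\mu)$, then $f+\epsilon\, d(p,\cdot)^2$ is strictly convex there. By \cite{GW79}, $f$ is therefore a uniform limit of smooth convex functions on a slightly larger ball. Since $\mu_0$ does not depend on the function, $\fm$ is convex near $p$.
\end{remark}

\begin{definition}
Let $u\in T_p\M$ be a unit vector. A skew-symmetric map $Z$ of $T_p\M$ is \emph{admissible} for $u$ if
\[
2\sum_iR(e_i,Ze_i)u=D(u).
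\]
With $\sup\emptyset=-\infty$, define
\[
\Gamma(p)=\inf_{|u|=1}\ \sup_{Z\text{ admissible}}\ \min_{|y|=1,\ y\perp u}\big(\sec(u,y)-|Zy|^2\big).
\]
\end{definition}

Thus $\Gamma(p)$ is at most the least sectional curvature at $p$, with equality if $\nabla\Ric=0$ at $p$. An admissible $Z$ can exist only if $\ip{D(u)}{u}=(\nabla_u\Ric)(u,u)$ vanishes.

\begin{theorem}\label{thm:main}
Let $c\in\R$.
\begin{enumerate}
\item Fix $p$ and a kernel. Suppose that for each smooth $f$ convex near $p$, inequality (\ref{eq:main}) holds along a sequence $\mu\to0$. Then $\Gamma(p)\ge c$.
\item Suppose that $\Gamma>c$ on $\M$, and that either $c\ge0$ or $\M$ is Einstein with $\Ric\neq0$. Then each compact $K$ admits $\mu_0>0$ such that (\ref{eq:main}) holds for every kernel, every $\mu\le\mu_0$, every $p\in K$ and every smooth $f$ convex near $B(p,\mu)$.
\end{enumerate}
\end{theorem}

Taking $c=0$ gives the following.

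\begin{corollary}\label{cor}
The GW convolution preserves convexity if $\Gamma>0$, and in particular on every Einstein manifold of positive sectional curvature. If it preserves convexity, then $\Gamma\ge0$, and in particular $\sec\ge0$ and $(\nabla_u\Ric)(u,u)=0$ for all $u$.
\end{corollary}

\begin{remark}\label{rem:WHL}
By item 1, if some sectional curvature at $p$ is negative, there is a smooth $f$, convex near $p$, such that $\Hess\fm(p)$ has a negative eigenvalue for all small $\mu$. This contradicts \cite[Theorem 1]{WHL}. In the proof given there, the geodesic along which convexity is tested varies with the integration variable $v$.
\end{remark}

\subsection{Necessity of the Curvature Condition}

We first construct convex functions with a prescribed degenerate direction.

\begin{lemma}\label{lem:test}
Let $u,\xi\in T_p\M$ with $|u|=1$. Let $h$ be a positive definite operator on $u^\perp$, extended by $hu=0$. Let $T:T_p\M\to u^\perp$ be a linear map with
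\begin{align}
\ip{Ta}{b}-\ip{Tb}{a}=\ip{R(a,b)\xi}{u}\quad\text{for all }a,b. \label{eq:constraint}
\end{align}
For each $\delta>0$ there is a smooth $f$, convex near $p$, with gradient $\xi$ and Hessian $h$ at $p$, and with
\[
(\Delta\Hess f)(u,u)=2\tr(T^*h^{-1}T)+2n\delta\quad\text{at }p.
\]
\end{lemma}

\begin{proof}
Start from any $f$ with the given gradient and Hessian. By (\ref{eq:codazzi}), the map $T_0a=(\nabla_a\Hess f)u$ also satisfies (\ref{eq:constraint}), so $T-T_0$ is symmetric. In normal coordinates, add to $f$ a cubic form $P$ with $\partial_uP=\frac12\ip{(T-T_0)v}{v}$. Now $H(v)u=Tv+O(|v|^2)$.

The Schur complement of the $u^\perp$ block of $H(v)$ equals
\[
\ip{H(v)u}{u}-\ip{h^{-1}Tv}{Tv}+O(|v|^3).
\]
It has no linear term, because $Tv\perp u$. Adding a quartic form $P'$ to $f$ changes its quadratic term by $\partial_u^2P'$, which can be any quadratic form. Choose $P'$ so that the Schur complement is $\delta|v|^2+O(|v|^3)$. Then $H\ge0$ near $0$. Finally, $(\Delta\Hess f)(u,u)$ at $p$ is the Euclidean Laplacian of $\ip{H(v)u}{u}$ at $0$.
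\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, item 1]
Fix $u$ and apply (\ref{eq:main}) to the functions of Lemma \ref{lem:test}. Use (\ref{eq:taylor}) and (\ref{eq:commute}), divide by $t$, and let $\mu\to0$ and then $\delta\to0$. We get
\[
2\tr\big((R_u-c)h\big)+2\tr(T^*h^{-1}T)-\ip{D(u)}{\xi}\ge0.
\]

Consider quadruples $(\xi,h,T,N)$, where $h$ and $N$ are symmetric operators on $u^\perp$ and $T_p\M$. Let $\mathcal C$ be the open convex cone of those for which $\left(\begin{smallmatrix}h&T\\T^*&N\end{smallmatrix}\right)$ is positive definite. On $\mathcal C$ we have $N>T^*h^{-1}T$. So the linear functional
\[
\Lambda=2\tr\big((R_u-c)h\big)+2\tr N-\ip{D(u)}{\xi}
\]
is nonnegative on the intersection of $\mathcal C$ with the subspace (\ref{eq:constraint}). This intersection contains $(0,I,0,I)$. By the Hahn--Banach theorem, $\Lambda$ agrees on the subspace with a linear functional that is nonnegative on all of $\overline{\mathcal C}$.

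The difference of the two functionals is a linear combination of the equations (\ref{eq:constraint}). Hence there is a skew-symmetric $Z$ with
\[
\Lambda+4\sum_i\ip{Te_i}{Ze_i}+2\sum_i\ip{R(e_i,Ze_i)u}{\xi}\ge0\quad\text{on }\overline{\mathcal C}.
\]
Since $\xi$ is unconstrained, its coefficient vanishes, so $Z$ is admissible. For unit $y\perp u$, take the rank one block matrix generated by $(y,Zy)$. The inequality becomes
\[
2(\sec(u,y)-c)+2|Zy|^2-4|Zy|^2\ge0.
\]
Thus $\Gamma(p)\ge c$.
\end{proof}

\subsection{Convexity-Preserving Property of the GW Convolution}

Before proving item 2, we present three lemmas and Proposition \ref{prop:key}.

Fix a unit $u\in T_p\M$. Let $v_s$ be the parallel transport of $v$ along $\gamma(s)=\Exp_p(su)$. Let $J(v)$ and $A(v)$ be the velocity and acceleration at $s=0$ of the curve $s\mapsto\Exp_{\gamma(s)}(v_s)$. Differentiating twice under the average gives
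\begin{align}
\Hess M_rf(u,u)=\E_S\ip{HJ}{J}+\E_S\ip{F}{A}. \label{eq:second}
\end{align}
For $\Phi(s,\tau)=\Exp_{\gamma(s)}(\tau v_s)$, we have $\nabla_\tau\partial_s\Phi=0$ along $\tau=0$. Hence $\nabla_\tau\nabla_s\partial_s\Phi=R(v,u)u$ at $(0,0)$. This gives the first two of the expansions
\begin{align}
J=u+O(|v|^2),\qquad A=R_uv+O(|v|^2),\qquad \E_SA=-\frac{r^2}{2n}D(u)+O(r^4). \label{eq:JA}
\end{align}
For the third, take $f(\Exp_p(v))=\ip{\xi}{v}$, so that $H(0)=0$ and $F=\xi+O(|v|^2)$. Odd terms average to zero, so the right side of (\ref{eq:second}) is
\[
\frac{r^2}{2n}(\Delta\Hess f)(u,u)+\ip{\xi}{\E_SA}+O(r^4).
\]
Now compare with (\ref{eq:taylor}) and (\ref{eq:commute}).

Discarding the first term of (\ref{eq:second}) loses too much. The next lemma lets us keep part of it.

\begin{lemma}\label{lem:square}
Let $w$ be a smooth tangential field. Put $W=\sigma w$, $U=2J+W$ and
\[
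A_w=A+(\dv w)\,U+\nabla_WU.
\]
If $f$ is smooth and convex near $B(p,r)$, then $\Hess M_rf(u,u)\ge\E_S\ip{F}{A_w}$.
\end{lemma}

\begin{proof}
Since $H\ge0$,
\[
\ip{HJ}{J}=\ip{H(J+W)}{J+W}-\ip{HW}{U}\ge-\ip{HW}{U}.
\]
By (\ref{eq:leibniz}) and (\ref{eq:stokes}), $-\E_S\ip{HW}{U}=\E_S\ip{F}{(\dv w)U+\nabla_WU}$.
\end{proof}

Curvature prevents a function from being nearly affine. For convex functions this takes a quantitative form: the Hessian controls the gradient itself, and not only its oscillation.

\begin{lemma}\label{lem:gradient}
Let $\Ric$ be invertible on a compact set $K$, let $p\in K$, and let $r$ be small. Let $f$ be smooth and convex near $B(p,r)$, and put $\xi=F(0)$ and $m=\E_B\tr H$. Then
\begin{align}
\E_S|F-\xi|+\E_B|F-\xi|\le Crm,\qquad |\xi|\le Cm/r. \label{eq:grad}
\end{align}
Moreover, for each constant symmetric $Q$,
\begin{align}
\E_S\ip{F}{Qv}=\frac{r^2}{n}\E_B\tr(QH)+O(|Q|r^3m). \label{eq:linear}
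\end{align}
In particular, $r\,\partial_rM_rf(p)=\frac{r^2}{n}m\,(1+O(r))$.
\end{lemma}

\begin{proof}
Let $\bar F=\E_BF$ and $\Theta=\E_S|F-\bar F|+\E_B|F-\bar F|$. Convexity gives $|H|\le\tr H$. The Euclidean Poincar\'e and trace inequalities in $L^1$, together with (\ref{eq:leibniz}), give
\[
\Theta\le Cr\,\E_B|\partial F|\le Crm+Cr^2(|\bar F|+\Theta).
\]
Next fix a nonnegative bump function $\chi$ supported in the unit ball. Integrate the second identity in (\ref{eq:codazzi}) against the fields $\chi(v/r)e_i$, and move the derivative onto these fields. This gives
\[
|\Ric_p\bar F|\le C\big(m/r+\Theta+r|\bar F|\big).
\]
For small $r$, the two estimates imply $|\bar F|\le Cm/r$ and $\Theta\le Crm$.

Convexity along radial geodesics gives $\ip{F(v)-\xi}{v}\ge0$. So $\ip{\xi-\bar F}{v}\le r|F(v)-\bar F|$ when $|v|=r$. Averaging the positive part yields $|\xi-\bar F|\le C\Theta$, and (\ref{eq:grad}) follows.

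By (\ref{eq:stokes}) and (\ref{eq:leibniz}),
\[
\E_S\ip{F}{Qv}=\frac{r^2}{n}\E_B\Big[\tr(QH\sigma)-\sum_i\ip{Qe_i}{\omega(e_i)F}\Big].
\]
We have $\omega(e_i)=O(r)$, and $\E_B\,\omega(e_i)=O(r^2)$ because its leading term is odd. Write $F=\xi+(F-\xi)$. By (\ref{eq:grad}), the average of the sum is $O(|Q|rm)$. This proves (\ref{eq:linear}). The last claim is the case $Q=I$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $\Ric$ be invertible on a compact set $K$, and fix $c\in\R$ and $\epsilon,b>0$. There is $r_0>0$ with the following property. Let $p\in K$, let $u\in T_p\M$ be a unit vector, and let $Z$ be skew-symmetric with
\[
|Z|\le b,\qquad \sec(u,y)-|Zy|^2\ge c+3\epsilon\quad\text{for all unit }y\perp u.
\]
Then for $r\le r_0$ and all smooth $f$ convex near $B(p,r)$,
\[
\Hess M_rf(u,u)\ge(c+\epsilon)\,r\,\partial_rM_rf(p)+\frac{r^2}{2n}\Big\langle2\sum_iR(e_i,Ze_i)u-D(u),\ \xi\Big\rangle .
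\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:square} with
\[
w=Zv+\beta\big(\ip{u}{v}v-|v|^2u\big),\qquad \dv w=(n-1)\beta\ip{u}{v}.
\]
By (\ref{eq:JA}), $A_w=Qv+O(|v|^2)$, where
\[
Q=R_u+Z^2+2(n-1)\beta\,u\otimes u.
\]
The quadratic form of $R_u+Z^2$ is at least $c+3\epsilon$ on unit vectors of $u^\perp$. So we can fix $\beta$, depending only on $K,c,\epsilon,b$, such that $Q\ge(c+2\epsilon)I$.

By (\ref{eq:stokes}), $\E_S[(\dv w)U+\partial_wU]=0$. Also $\omega(w)U=R(v,Zv)u+O(|v|^3)$, and cubic terms average to zero. With (\ref{eq:JA}), we get
\[
\E_SA_w=\frac{r^2}{2n}\Big(2\sum_iR(e_i,Ze_i)u-D(u)\Big)+O(r^4).
\]
Now split
\[
\E_S\ip{F}{A_w}=\E_S\ip{F}{Qv}+\ip{\xi}{\E_SA_w}+\E_S\ip{F-\xi}{A_w-Qv}.
\]
By Lemma \ref{lem:gradient}, the first term is at least $(c+2\epsilon)\frac{r^2}{n}m-Cr^3m$. The last term is $O(r^3m)$, and so is the error $O(r^4|\xi|)$ in the middle term. Since $r\,\partial_rM_rf=\frac{r^2}{n}m(1+O(r))$, these errors are absorbed for small $r$.
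\end{proof}

\begin{lemma}\label{lem:uniform}
Let $c\ge0$. Suppose that each unit $u\in T\M$ has an admissible $Z$ with $\sec(u,y)-|Zy|^2>c$ for all unit $y\perp u$. Then over each compact set these maps can be chosen bounded and with a uniform positive margin.
\end{lemma}

\begin{proof}
The hypothesis implies $\sec>0$ and $D(u)\perp u$ everywhere. Fix $u_0$ and its map $Z_0$, and extend $Z_0$ continuously to nearby unit vectors $u$. The residual $D(u)-2\sum_iR(e_i,Z_0e_i)u$ is small and orthogonal to $u$.

For $z\perp u$, the skew-symmetric map $Z^za=\ip{u}{a}z-\ip{z}{a}u$ satisfies $2\sum_iR(e_i,Z^ze_i)u=-4R_uz$. Since $R_u$ is invertible on $u^\perp$, a small $z$ makes $Z_0+Z^z$ admissible for $u$. The claim follows by compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, item 2]
If $c\ge0$, choose admissible maps by Lemma \ref{lem:uniform}. If $\M$ is Einstein, take $Z=0$. In both cases $\Ric$ is invertible, and Proposition \ref{prop:key} gives $\Hess M_rf(u,u)\ge c\,r\,\partial_rM_rf$ for $r\le r_0$. Take $\mu_0=r_0$ and apply $\E_\kappa$.
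\end{proof}

\section{The GW Convolution and the Ricci Flow}

In positive curvature, the only obstruction is the vector $D(u)$. Up to sign, it is also the rate at which the Ricci flow changes the connection. This leads to our answer to \textbf{(Q2)}.

\begin{theorem}\label{thm:ricci}
Suppose that $\sec>0$ on a compact set $K$. There are $\mu_0,c>0$ with the following property. For every kernel, every $\mu\le\mu_0$, every $p\in K$ and every smooth $f$ convex near $B(p,\mu)$, the Hessian of $\fm$ in the metric $g_t=g-2t\,\Ric$ satisfies
\[
\Hess^{g_t}\fm(p)\ \ge\ c\,\mu\,\partial_\mu\fm(p)\,g\ \ge\ 0.
\]
Here $t$ is the time of the convolution. Both the convolution and the convexity of $f$ refer to $g$.
\end{theorem}

\begin{proof}
The connections satisfy $(\nabla^{g_t}-\nabla)(u,u)=-tD(u)+O(t^2)$. Hence
\[
\Hess^{g_t}\fm(u,u)=\Hess\fm(u,u)+t\ip{D(u)}{\grad\fm}+O(t^2|\grad\fm|).
\]
Put $d_r=\partial_rM_rf(p)$. Proposition \ref{prop:key}, with $Z=0$, gives $\epsilon>0$ such that
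\[
\Hess\fm(u,u)\ge\epsilon\,\E_\kappa[rd_r]-t\ip{D(u)}{\xi}.
\]
By Lemma \ref{lem:gradient}, $r^2|\xi|\le Cd_r$ and
\[
\ip{\grad M_rf}{u}=\E_S\ip{F}{J}=\ip{\xi}{u}+O(d_r)
\]
for every unit $u$. So $|\grad\fm-\xi|\le C\,\E_\kappa[d_r]$. Combining these estimates,
\[
\Hess^{g_t}\fm(u,u)\ge\epsilon\,\E_\kappa[rd_r]-Ct\,\E_\kappa[d_r]-Ct^2|\xi|.
\]
Recall that $2nt=\E_\kappa[r^2]$. Both $r^2$ and $d_r$ are nondecreasing, so Chebyshev's association inequality gives $t\,\E_\kappa[d_r]\le\E_\kappa[r^2d_r]$. Also $t^2|\xi|\le\E_\kappa[r^4]\,|\xi|\le C\,\E_\kappa[r^2d_r]$. Since $r\le\mu$, the right side is at least $(\epsilon-C\mu)\E_\kappa[rd_r]$. Finally, $\E_\kappa[rd_r]=\mu\,\partial_\mu\fm(p)$.
\end{proof}

\section{The GW Convolution over Symmetric Spaces}

A compact symmetric space of rank at least two has $\Gamma=0$. The matrix $Q$ of Proposition \ref{prop:key} then has a kernel, and an error of size $r^3m$ can no longer be absorbed.

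\begin{theorem}\label{thm:sym}
Let $\M$ be locally isometric to an irreducible symmetric space. The GW convolution preserves convexity on $\M$ if and only if that space is of compact type.
\end{theorem}

\begin{proof}
Noncompact type is excluded by Corollary \ref{cor}. In the compact case we use the standard description \cite{Hel}. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with an invariant inner product and $\mathfrak p=T_p\M$. Then $R(x,y)z=-[[x,y],z]$ and $\Ric=\lambda g$ with $\lambda>0$. Put $a=\mathrm{ad}_v$. The field $J$ is the Killing field generated by $u$, and
\[
\sigma=\frac{\sinh a}{a},\qquad J=\cosh(a)u,\qquad \nabla_XJ=-[\sinh(a)u,X],\qquad A=\nabla_JJ.
\]
Also $\nabla_{\sigma w}v=\cosh(a)w$, and $\omega$ is odd in $v$. It suffices to show that $\Hess M_rf(u,u)\ge0$ for small $r$, uniformly in $u$ and $f$.

\medskip\noindent\emph{Step 1: weighted estimates.} Averaging $f$ with its image under the geodesic symmetry at $p$ does not change $\Hess M_rf(p)$. So we may assume that $\varphi=f\circ\Exp_p$ is even and $\varphi(0)=0$. Then $F$ is odd and $\varphi\ge0$. Put
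\[
\rho=\tfrac12(r^2-|v|^2),\qquad m'=\E_B[\rho\tr H].
\]
The weighted Poincar\'e inequality \cite{BS} states that $\E_B|X-\E_BX|\le C\,\E_B[(r-|v|)|\partial X|]$. With (\ref{eq:leibniz}), it gives $\E_B|F|\le Cm'/r+Cr^2\E_B|F|$.

Convexity along rays gives $\E_B\varphi\le\frac{n}{n+1}\E_S\varphi$. By (\ref{eq:stokes}),
\[
\E_B\ip{F}{v}=n(\E_S\varphi-\E_B\varphi)\ge\tfrac{n}{n+1}\E_S\varphi.
\]
Therefore, for small $r$,
\begin{align}
\E_B|F|\le Cm'/r,\qquad \E_S\varphi\le Cm'. \label{eq:weighted}
\end{align}

\medskip\noindent\emph{Step 2: choice of the square.} For a small $\eta>0$, to be fixed in Step 4, apply Lemma \ref{lem:square} with
\[
w=\eta\big(R(u,v)v+2\ip{u}{v}R_uv-2\ip{R_uv}{v}u\big),\qquad \dv w=\eta\lambda\ip{u}{v}.
\]
Then $A_w$ is odd, with linear part $Q=R_u+2\eta\lambda\,u\otimes u$. Since $\ip{J}{v}=\ip{u}{v}$ and $\ip{W}{v}=0$, its radial component is exactly
\begin{align*}
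\ip{A_w}{v}={}&\ip{\sinh(a)u}{\cosh(a)au}+2\eta\lambda\ip{u}{v}^2\\
&+2\ip{\sinh(a)u}{[v,W]}-\ip{W}{\cosh(a)w}.
\end{align*}
Let $\ell v=(\ip{u}{v},[v,u])\in\R\oplus\mathfrak k$. Each of $\sinh(a)u$, $\cosh(a)au$, $w$ and $W$ is a smooth matrix function of $(u,v)$ applied to $\ell v$. For $w$ and $W$ that matrix vanishes at $v=0$. Hence
\[
\ip{A_w}{v}=\ip{N(v)\ell v}{\ell v},\qquad N(0)=\mathrm{diag}(2\eta\lambda,I),
\]
with $N$ symmetric and smooth in $(u,v)$. Since the left side is even in $v$, we may take $N$ even.

Put $S(v)=\ell^*N(v)\ell$. Then $S(0)=Q$, and for small $v$,
\begin{align}
S(v)\ge\tfrac12Q,\qquad S(v)y=0\ \text{ for } y\in\ker Q=\ker\ell. \label{eq:S}
\end{align}
The remainder $V=A_w-Sv$ is odd, tangential and $O(|v|^3)$.

\medskip\noindent\emph{Step 3: integration by parts.} Let $V_3$ be the cubic part of $V$, and define a symmetric $L_1$ by $\ip{L_1v}{v}=-\dv V_3$. It is traceless, because $V_3$ is tangential. The field $\sigma^{-1}V$ is tangential, and its divergence is $-\ip{L_1v}{v}+O(|v|^4)$. By (\ref{eq:stokes}) and (\ref{eq:weighted}),
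\begin{align*}
\E_S\ip{F}{V}&=-\E_S[\varphi\dv(\sigma^{-1}V)]=\E_S[\varphi\ip{L_1v}{v}]+O(r^4m')\\
&=\frac{r^2}{n}\E_B\ip{F}{L_1v}+O(r^4m').
\end{align*}
Next, $\ip{F}{Sv}=\ip{\sigma^{-1}SF}{v}$. So (\ref{eq:stokes}) and (\ref{eq:leibniz}) give
\[
\E_S\ip{F}{Sv}=\frac{r^2}{n}\E_B\big[\tr(SH)+\ip{F}{Y}\big],\qquad
Y=\sum_i\big(\partial_{e_i}+\omega(e_i)\big)(S\sigma^{-1}e_i).
\]
The field $Y$ is odd, so $Y=L_2v+O(|v|^3)$ for a linear map $L_2$. Put $L=L_1+L_2$. The weight $\rho$ vanishes on the sphere and has Euclidean gradient $-v$. Hence
\[
\E_B\ip{F}{Lv}=\E_B[\rho\dv(L^*F)]=\E_B[\rho\tr(LH)]+O(r^2m').
\]
Altogether,
\begin{align}
\Hess M_rf(u,u)\ge\frac{r^2}{n}\E_B\tr\big((S+\rho L)H\big)-Cr^4m'. \label{eq:symfinal}
\end{align}

\medskip\noindent\emph{Step 4: positivity of $L$ on $\ker Q$.} Let $y\in\ker Q$ be a unit vector, so that $y\perp u$ and $[y,u]=0$. By (\ref{eq:S}), only the connection term of $Y$ pairs with $y$. Since $R_yu=0$,
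\[
\ip{L_2y}{y}=\tfrac12\sum_i\ip{R(y,e_i)Qe_i}{y}=\tfrac12\tr(R_uR_y).
\]

Let $P=\ip{V_3}{y}$. By (\ref{eq:S}), this is the cubic part of $\ip{A_w}{y}$. We evaluate $\E_S[\ip{y}{v}P]$ with each of the two identities in (\ref{eq:stokes}):
\begin{align*}
\E_S[\ip{y}{v}P]&=\tfrac12\E_S[\ip{y}{v}^2\ip{L_1v}{v}]=\frac{r^4}{n(n+2)}\ip{L_1y}{y},\\
\E_S[\ip{y}{v}P]&=\frac{r^2}{n}\E_B[\partial_yP]=\frac{r^4}{n(n+2)}\sum_i(\partial_yP)(e_i).
\end{align*}
Put $k=[v,u]$. The cubic part of $A$ is $-\frac16[a^3u,u]-\frac12[k,a^2u]$, and its first term is orthogonal to $y$. Hence
\[
P=-\tfrac12\ip{[k,a^2u]}{y}+\eta\lambda\ip{u}{v}\ip{a^2u}{y}-2\ip{[k,w]}{y}+\eta^2P',
\]
where $P'$ is a cubic form independent of $\eta$. We have
\[
\partial_yk=0,\qquad \partial_y\ip{u}{v}=0,\qquad \partial_y(a^2u)=[y,k],\qquad \partial_yw=-\eta[y,k].
\]
Invariance of the inner product gives $\ip{[y,k]}{y}=0$ and $\ip{[k,[y,k]]}{y}=|[y,k]|^2$. Thus
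\[
\partial_yP=(2\eta-\tfrac12)\,|[y,[v,u]]|^2+\eta^2\partial_yP'.
\]
Choose a maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$ containing $u$ and $y$, with roots $\alpha$ of multiplicity $m_\alpha$. Then
\[
\sum_i|[y,[e_i,u]]|^2=\sum_{\alpha>0}m_\alpha\,\alpha(u)^2\alpha(y)^2=\tr(R_uR_y).
\]
The terms independent of $\eta$ in $L_1$ and $L_2$ therefore cancel, and
\[
\ip{Ly}{y}=2\eta\tr(R_uR_y)+O(\eta^2).
\]

We claim that $\tr(R_uR_y)>0$. Consider the span of the roots with $\alpha(u)\ne0$. The reflection in one of these roots preserves the span. The reflection in any other root fixes $u$, so it permutes them. The Weyl group acts irreducibly, so the span is all of $\mathfrak a^*$. Hence some root vanishes on neither $u$ nor $y$, which proves the claim. The set of commuting orthonormal pairs is compact, so we can fix $\eta$ with $\ip{Ly}{y}>0$ for all of them.

\medskip\noindent\emph{Step 5: conclusion.} The maps $Q\ge0$ and $L$ are continuous in $u$. By Step 4 and compactness, there is $c>0$ such that $\ip{(r^{-2}Q+L)y}{y}\ge c$ for all unit $u,y$ and all small $r$. Since $\rho\le r^2/2$, (\ref{eq:S}) gives $S\ge\rho\,r^{-2}Q$. So (\ref{eq:symfinal}) yields
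\[
\Hess M_rf(u,u)\ge\Big(\frac cn-Cr^2\Big)r^2m'\ge0
\]
for small $r$.
\end{proof}

Some reducible spaces can be handled by a reflection.

\begin{proposition}\label{prop:spheres}
The GW convolution preserves convexity if $\M$ is locally a product of round spheres and a Euclidean space.
\end{proposition}

\begin{proof}
Take $r$ below the convexity radius. The acceleration $A$ is a sum of components $A_j$, one for each spherical factor in which $u$ has a nonzero component. In such a factor, $\gamma$ projects to a great circle, and $A_j$ is the acceleration of an orbit of the rotation along that circle. So $A_j$ points away from the circle, along a geodesic perpendicular to it.

Consider the reflection of this factor whose fixed set is the circle. It preserves $\E_S$ and $|A_j|$. It also exchanges the two ends of a perpendicular geodesic segment, which lies in the ball. Since $f$ is convex on the segment, its outward derivatives at the two ends have nonnegative sum. Hence $\E_S\ip{F}{A_j}\ge0$, and (\ref{eq:second}) finishes the proof.
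\end{proof}

Together, Theorem \ref{thm:sym} and Proposition \ref{prop:spheres} cover all real, complex and quaternionic Grassmannians.

\section{Application to Dimensions Two and Three}

Let $S^3_\tau$ be the Berger sphere obtained from the unit round sphere by multiplying the lengths of the Hopf fibers by $\tau>0$.

\begin{theorem}
Up to scaling and local isometry, the following hold.
\begin{enumerate}
\item For $n=2$, the GW convolution preserves convexity exactly on $\R^2$ and $S^2$.
\item For $n=3$, it preserves convexity on $\R^3$, on $S^2\times\R$, and on $S^3_\tau$ with $\tau^2<16/13$. It does so on no other manifold, except possibly $S^3_\tau$ with $\tau^2=16/13$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary \ref{cor}, preservation requires $\sec\ge0$ and $(\nabla_u\Ric)(u,u)=0$. For $n=2$, the second condition means constant curvature. For $n=3$, it implies that $\M$ is locally a naturally reductive homogeneous space, by a theorem of Pedersen and Tod \cite{PT}.

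These spaces are classified \cite{TV}. They are the space forms, $S^2\times\R$, $H^2\times\R$, the Berger spheres, and the metrics with four-dimensional isometry group on the Heisenberg group and on $\widetilde{SL}_2(\R)$. Those with $\sec\ge0$ are $\R^3$, $S^2\times\R$, and $S^3_\tau$ with $\tau^2\le4/3$. By Proposition \ref{prop:spheres}, it remains to find the sign of $\Gamma$ on $S^3_\tau$ for $\tau\ne1$.

Let $e$ be the unit Hopf field and put $b=4\tau^2-4$. Planes containing $e$ have curvature $\tau^2$, and for a suitable orientation
\[
\nabla_ze=\tau\,z\times e,\qquad \Ric=(4-2\tau^2)g+b\,e\otimes e.
\]
Complete $u$ to an orthonormal basis $u,x,y$ with $x\perp e$. Put $s=1-\ip{u}{e}^2$, $k=\tau^2-bs$ and $q=|b|\sqrt{s(1-s)}$. Then
\[
R_ux=kx,\qquad R_uy=\tau^2y,\qquad R(x,y)u=\pm qx,
\]
and $D(u)=4b\tau\ip{u}{e}\,u\times e=\pm4\tau qx$. With suitable signs, put $z_1=\pm\ip{Zu}{x}$ and $z_2=\pm\ip{Zy}{x}$. Admissibility becomes
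\[
\ip{Zu}{y}=0,\qquad kz_1+qz_2=\tau q.
\]
The quadratic form of $R_u+Z^2$ on $u^\perp$ is then diagonal, with entries
\[
k-z_1^2-z_2^2\qquad\text{and}\qquad\tau^2-z_2^2.
\]
If $q=0$ we take $Z=0$, and both entries are positive when $\tau^2<4/3$. So assume $q>0$.

If $\tau<1$, then $k>\tau^2$. The pair $(z_1,z_2)=(0,\tau)$ is admissible. Decreasing $z_2$ slightly along the admissible line makes both entries positive.

If $\tau>1$, the first entry is the smaller one. Its maximum on the admissible line is
\[
k-\frac{\tau^2q^2}{k^2+q^2}=\frac{k^3-b^3s^2(1-s)}{k^2+q^2}.
\]
This has the sign of $\tau^2/b-s-(s^2(1-s))^{1/3}$. By the AM--GM inequality,
\[
s+\Big(\frac s2\cdot\frac s2\cdot4(1-s)\Big)^{1/3}\le s+\frac{s+4(1-s)}3=\frac43,
\]
with equality at $s=8/9$. Finally, $\tau^2/b-4/3$ has the sign of $16-13\tau^2$.

By Lemma \ref{lem:uniform}, $\Gamma>0$ when $\tau^2<16/13$. When $\tau^2>16/13$, the direction $s=8/9$ gives $\Gamma<0$. Corollary \ref{cor} finishes the proof.
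\end{proof}

\section{Conclusion}

We have shown that the invariant $\Gamma$ governs the effect of the GW convolution on convex functions. Convexity is improved at small positive widths when $\Gamma>0$, and is lost when $\Gamma<0$ somewhere. In positive curvature, any loss is repaired by one Euler step of the Ricci flow. The borderline case, where $\Gamma\ge0$ and $\Gamma$ vanishes somewhere, is settled here for irreducible symmetric spaces and for products of round spheres and Euclidean spaces. We have not settled it in general. In particular, we leave open the other reducible symmetric spaces of nonnegative curvature and the Berger sphere with $\tau^2=16/13$.

\end{document}
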